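# The Exact Price of Tuning a Union Bound on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of splitting the error budget of a union bound after the data have been seen. Burgess, Chapman and Scott do this when they compute their *empirical Bernstein bound* (EBB), although their theorem covers only a fixed split. Consider any monotone argument that shares a budget $y$ among $k$ arbitrarily dependent inequalities. If the splits giving a false conclusion always form an empty or $(m-2)$-connected set, then all splits are correct simultaneously, except with probability $ky/m$. This constant is optimal for every $1\le m\le k$. In particular, minimising a convex confidence radius over the split costs nothing. As one consequence, we uniformly tighten the plug-in matrix EBB of Wang and Ramdas, by an unbounded factor at small variance. Outside a shrinking range of sample variances, the resulting bound cannot be improved using the same two inequalities. We also show that a budget can be shared among bandit arms according to their observed variances.

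**Keywords:** Concentration inequality · Union bound · Empirical Bernstein bound · Fixed point theorem

## 1 Introduction

Many guarantees in statistics and machine learning are assembled from several concentration inequalities. An error budget $y$ is split among them, each is applied at its own share, and a union bound controls the total. EBBs are a standard example [2, 12]. One share pays for Bernstein's inequality with the true variance, and the other pays for an upper confidence bound on that variance. The split is normally fixed in advance.

Burgess, Chapman and Scott ([6], BCS below) depart from this practice. Their Essential EBB theorem holds for each fixed split $(x,y-x)$, but their implementation selects the $x$ that gives the smallest radius. That $x$ depends on the sample variance, so the theorem does not cover it. This raises our question: *how often does a union bound fail when its split is optimised on the same data?*

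With $k$ inequalities the obvious estimate is $ky$, because the optimiser may give nearly the whole budget to any one of them. We show that the answer depends on the shape of the set of splits whose conclusion is false. Assume that larger deviations cannot make a false conclusion true. The worst case is then $ky/2$ if this set is always path-connected, $ky/3$ if it is always simply connected, and so on down to $y$. Convex sets give $y$, and the usual Bernstein-type radii are convex in the split.

Sections 2 and 3 cover earlier work and three lemmas. Section 4 derives the main theorem and the optimised EBB. Section 5 compares that EBB with existing bounds, and Section 6 treats a bandit problem. We conclude in Section 7.

## 2 Related Work

Maurer and Pontil ([12], M&P below) split the budget evenly. Wang and Ramdas [16] give only $y/n$ to the variance, which recovers the leading constant of the known-variance bound for scalars and matrices. Martinez-Taboada and Ramdas use similar schedules for operators [11]. In variance estimation they suggest tuning the split on separate, artificial samples [10]. In each case the split is independent of the observations.

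The same issue arises in tests with nuisance parameters. The method of Berger and Boos [3] fixes its first-stage level beforehand. McCloskey [13] minimises Bonferroni critical values over several levels and adds a size correction. We know of no earlier general condition under which the correction can be omitted.

Our tools are classical. The convex case is closely related to the Fan–Browder fixed point theorem [5]. Connectivity replaces convexity in the work of Horvath [8] and in the method of Aharoni and Haxell [1], and we use the carrier construction and the nerve theorem [4]. Our optimality proof uses the extremal coupling of Makarov [9] and Rüschendorf [15].

For independent bounded scalars, union bounds can now be avoided, since Vlassis and Thomas have proved Gaffke's interval valid (see [14]). We do not claim to improve on that interval. Our results concern any argument built from separate tail inequalities, whatever the type of data or the dependence.

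## 3 Preliminaries

We need three lemmas, which are proved in Appendix A.1. Fix $k\ge2$ and $y\in(0,1)$. The set of *splits* is

$$\Delta=\Big\{x\in(0,\infty)^k:\ \sum_i x_i=y\Big\},$$

and $\bar\Delta$ is its closure. Vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

Let $1\le m\le k$ be an integer. A nonempty set $C$ is *$(m-2)$-connected* if every continuous map from the boundary of a simplex of dimension at most $m-1$ into $C$ extends to a continuous map of the simplex into $C$. For $m=1,2,3$ this means nonempty, path-connected and simply connected, respectively. Nonempty convex sets qualify for every $m$.

The first lemma lowers the dimension of the set of splits by spending extra budget.

**Lemma 1 (Water Filling).** *There are a finite simplicial complex $\Gamma\subset[0,y]^k$ of dimension at most $m-1$ and a continuous map $\pi:\bar\Delta\to\Gamma$ such that*

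$$\pi(x)\ge x\quad(x\in\bar\Delta),\qquad \sum_i p_i\le \frac{ky}{m}\quad(p\in\Gamma).$$

The second lemma obtains continuity from monotonicity, which lets us treat discrete data without further assumptions.

**Lemma 2 (Monotone Selection).** *Let $\Gamma$ be as above and $0<\eta<1-y$. For $u\in(0,1)^k$, let $G(u)\subseteq\Delta$ be empty or $(m-2)$-connected, with $G(u')\subseteq G(u)$ whenever $u\le u'$. Suppose that $G(p+\eta\mathbf 1)\ne\emptyset$ for all $p\in\Gamma$. Then there is a continuous $f:\Gamma\to\Delta$ such that each $f(p)$ belongs to $G(u)$ for some $u\ge p$.*

The third lemma supplies convexity in applications.

**Lemma 3 (Logarithmic Formulas).**

*(a) Any function on $\Delta$ formed from nonnegative constants and terms $\log(c/x_i)$ with $c\ge ey$, using sums, products, positive powers and maxima, is convex.*

*(b) Let $\ell_i(u)=\log(c_i/u)$ with $c_1,c_2\ge1$. On the region $x,w>0$, $x+w\le1/2$, the functions $\ell_1(x)$ and $\sqrt{\ell_1(x)}$ are convex, and $\sqrt{\ell_1(x)\ell_2(w)}$ has a positive definite Hessian.*

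## 4 Derivation and numerical implementation

We first find the price of choosing the split in general (Theorems 4 and 5). We then specialise to EBBs (Theorems 7 and 8) and explain how to compute the result.

### 4.1 Derivation

Let $T=(T_1,\dots,T_k)$ be a random vector, with $T_i$ taking values in a closed set $\mathcal T_i\subseteq\mathbb R$. Suppose that

$$\mathbb P\big(T_i>q_i(u)\big)\le u\qquad(0<u<y). \tag{1}$$

The thresholds $q_i$ are deterministic. Both $T_i$ and $q_i$ may involve unknown parameters, and the dependence between the $T_i$ is arbitrary.

Each split produces a conclusion, such as "the error is at most this radius". For $t\in\prod_i\mathcal T_i$, let $F(t)\subseteq\Delta$ be the set of splits whose conclusion is false when $T=t$. We assume two properties.

- **Soundness:** if $t_i\le q_i(x_i)$ for every $i$, then $x\notin F(t)$.
- **Monotonicity:** if $t\le t'$, then $F(t)\subseteq F(t')$.

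Soundness is the usual union-bound deduction, and gives $\mathbb P(x\in F(T))\le y$ for each fixed $x$. A split chosen from the data can fail only if $F(T)\neq\emptyset$. If that event is not measurable, our bounds apply to its outer probability.

**Theorem 4 (Price of the Split).** *Assume (1), soundness and monotonicity. If every $F(t)$ is empty or $(m-2)$-connected, then*

$$\mathbb P\big(F(T)\neq\emptyset\big)\le\frac{ky}{m}.$$

*Proof.* For $0<u<1$, define the quantile $Q_i(u)=\min\{t:\mathbb P(T_i>t)\le u\}$. It is nonincreasing in $u$, and $Q_i\le q_i$ on $(0,y)$. It belongs to the support of $T_i$, and hence to $\mathcal T_i$. For $u\in(0,1)^k$ put

$$G(u)=F\big(Q_1(u_1),\dots,Q_k(u_k)\big).$$

By monotonicity, $G(u)$ shrinks as $u$ increases. By soundness,

$$x\notin G(u)\quad\text{whenever } x\in\Delta \text{ and } u\ge x. \tag{2}$$

Take $\Gamma$ and $\pi$ from Lemma 1, and fix $0<\eta<1-y$. Suppose that $G(p+\eta\mathbf 1)\neq\emptyset$ for every $p\in\Gamma$, and let $f$ be given by Lemma 2. The map $f\circ\pi$ sends $\bar\Delta$ continuously into $\Delta$. By Brouwer's theorem it has a fixed point $x\in\Delta$. Then $x\in G(u)$ for some $u\ge\pi(x)\ge x$, contradicting (2).

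So $G(p+\eta\mathbf 1)=\emptyset$ for some deterministic $p\in\Gamma$. By monotonicity, $F(T)$ is empty whenever $T_i\le Q_i(p_i+\eta)$ for all $i$. Therefore

$$\mathbb P\big(F(T)\ne\emptyset\big)\le\sum_i(p_i+\eta)\le \frac{ky}{m}+k\eta .$$

Now let $\eta\to0$. ■

The point $p$ depends on the unknown distribution, but it never has to be computed. The next result shows that the price is exact and that monotonicity is needed (proof in Appendix A.3).

**Theorem 5 (Sharpness).** *For all $k$, $m$ and $y$, the supremum of $\mathbb P(F(T)\ne\emptyset)$ under the hypotheses of Theorem 4 is $\min(1,ky/m)$. Without monotonicity the supremum is $\min(1,ky)$, even if every $F(t)$ is convex.*

Call a function $r$ *quasi-convex* if all its sets $\{x:r(x)<\rho\}$ are convex.

**Corollary 6 (Free Split).** *Assume (1). Let $\mathcal E(t)$ be an error and $r(t,x)$ a radius. Suppose that $\mathcal E(t)-r(t,x)$ is nondecreasing in $t$, and is at most zero when $t_i\le q_i(x_i)$ for all $i$. If $r(t,\cdot)$ is quasi-convex for every $t$, then*

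$$\mathbb P\Big(\mathcal E(T)>\inf_{x\in\Delta}r(T,x)\Big)\le y.$$

*Proof.* Apply Theorem 4 with $m=k$ and $F(t)=\{x:r(t,x)<\mathcal E(t)\}$. ■

Lemma 3(a) often verifies quasi-convexity by inspection, because the data enter the formula as constants.

We now return to the setting of BCS. Let $E$ be an estimation error, $v$ a variance or standard deviation, and $S$ an estimate of $v$ taking values in a closed subinterval of $[0,\infty)$. Suppose that, for $x,w\in(0,1)$,

$$\mathbb P\big(E>A(v,x)\big)\le x,\qquad \mathbb P\big(v>Z(S,w)\big)\le w. \tag{3}$$

Here $A$ and $Z$ are nondecreasing in their first arguments, and $Z$ is continuous in its first argument. They are the functions $h^{-(2)}$ and $z^{-(1)}$ of [6]. Define

$$R(s,x,w)=A\big(Z(s,w),x\big),\qquad R^*(s)=\inf_{0<x<y}R(s,x,y-x).$$

**Theorem 7 (Optimised EBB).** *If $x\mapsto R(s,x,y-x)$ is quasi-convex for every $s$, then*

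$$\mathbb P\big(E>R^*(S)\big)\le y.$$

*Without this condition the probability is at most $2y$, and for $y\le1/2$ the factor $2$ cannot be reduced.*

*Proof.* Take $T=(E,-S)$, $q_1(x)=A(v,x)$ and $q_2(w)=-\min\{s:Z(s,w)\ge v\}$. The minimum exists by (3) and continuity. Then (1) is a restatement of (3). Soundness and monotonicity follow from the monotonicity of $A$ and $Z$. The two upper bounds are Theorem 4 with $m=2$ and $m=1$.

For the last claim, let $U_1$ be uniform on $(0,1)$ and $U_2=1-U_1$. Fix $0<\epsilon<y$, put $\phi(z)=\min(\epsilon z,z/\epsilon)$, and set

$$E=-U_1,\quad S=1+U_2,\quad A(v,x)=\phi(v-1)-x,\quad Z(s,w)=s-w.$$

Then (3) holds with $v=1$, and the split $(x,w)$ fails exactly when $x-U_1>\phi(U_2-w)$. If $U_1<y-\epsilon$, this happens for $x$ near $y$. If $U_2<y-\epsilon$, it happens for $w$ near $y$. These events are disjoint and have total probability $2(y-\epsilon)$. ■

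The most common instance of (3) has $v=\sigma$, $S=\hat\sigma\in[0,\infty)$ and

$$A(\sigma,x)=\alpha\sigma\sqrt{\ell_1(x)}+\beta\ell_1(x),\qquad Z(s,w)=s+\gamma\sqrt{\ell_2(w)}, \tag{4}$$

where $\alpha,\gamma>0$, $\beta\ge0$, and $\ell_i(u)=\log(c_i/u)$ with $c_i\ge1$. Whenever we use (4), we assume $y\le1/2$.

By Lemma 3(b), $R(s,x,y-x)$ has a positive second derivative in $x$. It tends to infinity at both ends of $(0,y)$, so it has a unique minimiser $x(s)$. Its mixed derivative in $s$ and $x$ is negative, so the implicit function theorem gives $x'(s)>0$. Hence

$$\nu(s)=Z\big(s,y-x(s)\big)$$

is continuous, strictly increasing and unbounded. The radius $R^*(s)=A(\nu(s),x(s))$ is continuous and increasing.

**Theorem 8 (Bernstein Form).** *Under (3) and (4),*

$$\mathbb P\Big(E>\min_{0<x<y}\Big[\alpha\hat\sigma\sqrt{\ell_1(x)}+\alpha\gamma\sqrt{\ell_1(x)\ell_2(y-x)}+\beta\ell_1(x)\Big]\Big)\le y. \tag{5}$$

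*If it is also known that $\sigma\le\nu(\bar s)$, then $\mathbb P\big(E>R^*(\min(\hat\sigma,\bar s))\big)\le y$.*

*Proof.* Inequality (5) follows from Theorem 7. For the second claim we locate the fixed point directly. Let $s\in[0,\bar s]$ be the smallest value with $\nu(s)\ge\sigma$, and use the deterministic split $(x(s),y-x(s))$. With probability at least $1-y$,

$$E\le A(\sigma,x(s))\le R^*(s)\quad\text{and}\quad\sigma\le Z(\hat\sigma,y-x(s)).$$

Either $s=0$ or $\sigma=\nu(s)$, and in both cases $\hat\sigma\ge s$ on this event. Thus $R^*(s)\le R^*(\min(\hat\sigma,\bar s))$. ■

### 4.2 Numerical Implementation

With $w=y-x$, the minimiser in (5) is the unique root of

$$\frac{\gamma}{w}\sqrt{\frac{\ell_1(x)}{\ell_2(w)}}=\frac1x\left(\frac{\hat\sigma+\gamma\sqrt{\ell_2(w)}}{\sqrt{\ell_1(x)}}+\frac{2\beta}{\alpha}\right),$$

which bisection finds. For more than two inequalities, a radius covered by Lemma 3 gives a convex program on a simplex. An inexact solution remains valid, because the guarantee holds for all splits simultaneously.

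## 5 Comparison to existing bounds

We compare (5) with (i) EBBs that use a fixed split, (ii) all monotone bounds that follow from the same two inequalities, and (iii) the bound computed by BCS.

**Fixed splits.** Two published instances of (3) and (4) are the following.

- For $n\ge2$ i.i.d. scalars in an interval of width $D$, let $E$ be either one-sided error of the sample mean, and let $\hat\sigma^2$ be the unbiased sample variance. Theorems 3 and 10 of M&P give
$$\alpha=\sqrt{2/n},\quad\beta=\frac{D}{3n},\quad\gamma=D\sqrt{\frac2{n-1}},\quad c_1=c_2=1. \tag{6}$$
- Let $n$ be even, and let $X_1,\dots,X_n$ be i.i.d. symmetric $d\times d$ matrices with spectrum in $[0,1]$ and mean $M$. Put $E=\lambda_{\max}(\bar X-M)$, $\sigma^2=\|\mathbb E(X_1-M)^2\|$ and $\hat\sigma^2=\|\frac1n\sum_{i\le n/2}(X_{2i-1}-X_{2i})^2\|$. Equations (5) and (19) of [16] give
$$\alpha=\sqrt{2/n},\quad\beta=\frac1{3n},\quad\gamma=\frac{\sqrt{5/6}+\sqrt{1/2}}{\sqrt n},\quad c_1=d,\quad c_2=2d. \tag{7}$$

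The radius of M&P is at least $R(\hat\sigma,y/2,y/2)$. The matrix radius of [16, Theorem 3.1] is exactly $R(\hat\sigma,y-y/n,y/n)$. Bound (5) is never larger than either. Since $x(s)$ is strictly increasing, it is strictly smaller for all but at most one value of $\hat\sigma$.

The gain can be an unbounded factor. Fix $d$ and $y$ in (7), and choose $w=y/(2+s/\gamma)$. Then $\ell_1(y-w)\le\ell_1(y)+\min(\log2,\gamma/s)$, so uniformly in $s$,

$$R^*(s)\le s\sqrt{\frac{2\log(d/y)}n}+O\left(\frac{\sqrt{\log(2+s\sqrt n)}}{n}\right).$$

Thus (5) has the leading term of the known-variance bound, and is $O(1/n)$ when $\hat\sigma=O(n^{-1/2})$. No sequence of fixed splits has both properties. The first forces $x_n\to y$, hence $w_n\to0$, and then $nR(0,x_n,w_n)\to\infty$. For the split in [16], the loss at $\hat\sigma=0$ has order $\sqrt{\log n}$.

For example, take $d=10$, $y=0.05$, $n=10^6$ and $\hat\sigma=0$. Their radius is about $25.2/n$, while $x=0.03$ shows that (5) is below $16.5/n$. We make no claim about the second inequality in [16], which concerns a weighted mean.

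**All deductions from the same inequalities.** Put $s_*=R^*(0)/(\alpha\sqrt{\ell_1(y)})$, which has order $n^{-1/2}$ in both examples. The following result is proved in Appendix A.2.

**Theorem 9 (Optimality).** *Assume the form (4), and let $s_*<\bar s\le\infty$, with $\nu(\infty)=\infty$. Let $B$ be nondecreasing, with $B(s)\le R^*(\min(s,\bar s))$ for all $s\ge0$ and strict inequality at some $s>s_*$. Then there are a finite $\sigma\le\nu(\bar s)$ and a joint law of $(E,\hat\sigma)$ satisfying (3) for which*

$$\mathbb P\big(E>B(\hat\sigma)\big)>y.$$

This joint law need not come from an i.i.d. sample. The theorem says that any further improvement above $s_*$ requires information beyond (3).

It also shows how a known limit $\sigma\le\bar\sigma=\nu(\bar s)$ should be used. Truncating $Z$ at $\bar\sigma$ and then optimising gives $\min\{R^*(s),A(\bar\sigma,y)\}$. Since $A(\bar\sigma,y)<R^*(\bar s)$, this bound does not follow from (3) when $\bar s>s_*$. Truncating the *estimate* at $\bar s$, as in Theorem 8, is the exact repair.

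**The engineered bound.** BCS restrict the variance to its feasible range and take the minimum of two variance bounds. Both steps can destroy quasi-convexity, so Theorem 7 does not establish level $y$ for their computation. That level is nevertheless correct, for a reason specific to independent scalars.

Consider laws on $[a,b]$ with mean zero, variance $v$ and $b-a=D$. By a *Chernoff bound* for the event $\sum_i\psi(X_i)\ge0$ we mean a number that is at least $\inf_{\theta>0}(\mathbb Ee^{\theta\psi(X)})^n$ for every such law. The mean bound $H_1$ of BCS is a Chernoff bound for $\hat\mu\ge t$.

Their variance bound at a deviation $\delta>0$ is the smaller of $\exp(-(n-1)\delta^2/(2vD^2))$ and a function $H_3$. This function is a sum of Chernoff bounds for

$$\hat\mu\ge r,\qquad \hat\mu\le-r,\qquad v-\tfrac1n\textstyle\sum_iX_i^2\ge z,$$

minimised over $r,z\ge0$ with $r^2+z=\frac{n-1}n\delta+\frac vn$.

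**Proposition 10 (Engineered Bound).** *Take $n\ge2$ i.i.d. observations with mean $\mu$ in an interval of width $D$. With probability at least $1-y$, either $\hat\mu\le\mu$, or there are $a<0<b$ with $b-a=D$ and $0<v\le-ab$ such that:*

1. *the mean bound at $t=\hat\mu-\mu$ exceeds $y$;*
2. *if $v>\hat\sigma^2$, the variance bound at $\delta=v-\hat\sigma^2$ exceeds $y$.*

No split excludes such a triple $(a,b,v)$. Since BCS take the worst case over $a$ and $b$, their optimised bound has level $y$. This concerns their numerical bound and not its hand-fitted approximation. The proof, in Appendix A.3, is a short deduction from a recent inequality recorded in [14].

## 6 Application: Multi-Armed Bandits

With many inequalities, choosing the split from the data can improve the order of the leading term.

### 6.1 Problem Description

Each of $K$ arms yields $n\ge2$ i.i.d. rewards in an interval of width $D$. Different arms may be dependent, as when they are evaluated on common test cases. We seek an observable $\rho$ such that $\max_j|\hat\mu_j-\mu_j|\le\rho$ with probability at least $1-y$. The arm with the largest sample mean is then within $2\rho$ of optimal.

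### 6.2 Method and results

For each arm, (3) holds with $E_j=|\hat\mu_j-\mu_j|$ and the constants (6), except that $c_1=2$. This gives $k=2K$ inequalities.

**Corollary 11 (Budget by Observed Variance).** *Let $y\le1/2$. With probability at least $1-y$,*

$$\max_j|\hat\mu_j-\mu_j|\le\rho:=\inf_{\substack{x_j,w_j>0\\ \sum_j(x_j+w_j)=y}}\ \max_jR(\hat\sigma_j,x_j,w_j).$$

*Writing $\hat\sigma_{(1)}\ge\dots\ge\hat\sigma_{(K)}$ and $L_j=\log(8j^2/y)$, we have*

$$\rho\le\max_j\left[\hat\sigma_{(j)}\sqrt{\frac{2L_j}n}+\frac{7DL_j}{3(n-1)}\right]. \tag{8}$$

*Proof.* Take $T=(E_j,-\hat\sigma_j)_{j\le K}$, with thresholds as in the proof of Theorem 7. The quantity $\max_jE_j-\max_jR(\hat\sigma_j,x_j,w_j)$ is nondecreasing in $T$, and is at most zero when no threshold is exceeded. The radius is convex in the split by Lemma 3(b), so Corollary 6 applies. For (8), give both inequalities of the arm ranked $j$ at least $y/(4j^2)$. This is possible because $\sum_j j^{-2}<2$. ■

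Any fixed split leaves some arm with at most $y/K$. If that arm is the only noisy one, the leading term is at least $\hat\sigma\sqrt{2\log(K/y)/n}$, whereas the leading term in (8) does not depend on $K$. Similar rank weights, with a ranking based on the true parameters, appear in [7].

The corollary concerns a common radius. It does not give each arm its own interval at a level chosen from the data. For that conclusion $F(t)$ would be a union of $K$ convex sets, which need not be connected.

## 7 Conclusion

Choosing the split of a monotone union bound from the data costs a factor of exactly $k/m$ in the worst case, where $m$ measures the connectivity of the failing splits. For convex radii the factor is one. The optimisation performed by BCS is therefore available for a wide class of finite-sample guarantees, with no held-out data and no correction. For Bernstein-form EBBs it leaves no room for improvement from the same inequalities, outside a shrinking range of sample variances.

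## A Proofs

### A.1 Small Proofs

*Proof (Water Filling, Lemma 1).* For $x\in\bar\Delta$ define

$$\lambda(x)=\min_{|I|\le m-1}\frac{y-\sum_{i\in I}x_i}{m-|I|},\qquad\pi_i(x)=\max\big(x_i,\lambda(x)\big),$$

where $I\subseteq\{1,\dots,k\}$ may be empty. These functions are continuous, $\lambda\ge0$ and $\pi(x)\ge x$. The definition of $\lambda$ says that

$$\max_{|I|\le m-1}\sum_{i\in I}(x_i-\lambda)=y-m\lambda. \tag{9}$$

Let $J=\{i:x_i>\lambda\}$. If $|J|\ge m$, the maximum in (9) is attained by the $m-1$ largest coordinates. Adding the next largest shows that the $m$ largest sum to more than $y$, which is impossible. So $|J|\le m-1$, and $J$ attains the maximum. With $e_i$ the standard basis vectors,

$$\pi(x)=\frac{m\lambda}{y}\cdot\frac ym\mathbf 1+\sum_{i\in J}\frac{x_i-\lambda}{y}\cdot ye_i$$

is therefore a convex combination.

Let $\Gamma$ be the union of the simplices with vertices $\frac ym\mathbf 1$ and $ye_i$ $(i\in I)$, over all $|I|\le m-1$. For $m<k$, the $k+1$ points involved are affinely independent. For $m=k$, the simplices subdivide $\bar\Delta$ at its barycentre. In both cases $\Gamma$ is a simplicial complex of dimension $m-1$ containing $\pi(\bar\Delta)$. Its vertices lie in $[0,y]^k$ and have coordinate sum $y$ or $ky/m$. ■

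*Proof (Monotone Selection, Lemma 2).* Subdivide $\Gamma$ into simplices of diameter at most $\eta$. For each simplex $\tau$, put $u_i(\tau)=\eta+\min_{p\in\tau}p_i$ and $C(\tau)=G(u(\tau))$. For $p\in\tau$ we have

$$p\le u(\tau)\le p+\eta\mathbf 1.$$

So $C(\tau)$ is nonempty, and hence $(m-2)$-connected. If $\tau'$ is a face of $\tau$, then $u(\tau')\ge u(\tau)$ and $C(\tau')\subseteq C(\tau)$.

We construct $f$ with $f(\tau)\subseteq C(\tau)$ by induction on dimension. Send each vertex to any point of its set. Once $f$ is defined on the boundary of $\tau$, it maps that boundary into $C(\tau)$. Since $\dim\tau\le m-1$, it extends over $\tau$ within $C(\tau)$. ■

*Proof (Logarithmic Formulas, Lemma 3).* For $\ell(u)=\log(c/u)$ we have $(\log\ell)''=(\ell-1)/(u\ell)^2$, which is nonnegative when $u\le c/e$. Log-convexity is preserved by the listed operations and implies convexity. Terms that vanish identically can be discarded. This proves (a).

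For (b), $\ell''=u^{-2}$ and $(\sqrt\ell)''=\sqrt\ell\,(2\ell-1)/(2u\ell)^2$, and both are positive for $u\le1/2$. With $\xi=1/(2x\ell_1)$ and $\omega=1/(2w\ell_2)$, the Hessian of the product is

$$\sqrt{\ell_1\ell_2}\begin{pmatrix}(2\ell_1-1)\xi^2&\xi\omega\\ \xi\omega&(2\ell_2-1)\omega^2\end{pmatrix}.$$

It remains to check that $(2\ell_1-1)(2\ell_2-1)>1$. If $x,w\le1/e$, both factors are at least $1$, and one is larger because $\min(x,w)\le1/4$. Otherwise one of $x,w$ is below $1/2-1/e<e^{-2}$. Its factor exceeds $3$, and the other factor is at least $2\log2-1>1/3$. ■

### A.2 A Proof of Optimality

*Proof (Theorem 9).* Since $B$ is nondecreasing, we may take the point of strict inequality to lie in $(s_*,\bar s]$. Since $R^*$ is continuous, $R^*-B$ is bounded away from zero on an interval just to the left of that point. Subtracting a small continuous bump from $R^*$ gives a continuous $\tilde B$ with

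$$B\le\tilde B\le R^*,\qquad \tilde B(s_0)<R^*(s_0)\ \text{ for some } s_0\in(s_*,\bar s).$$

Put $\sigma=\nu(s_0)$ and $s(w)=\max\{0,\sigma-\gamma\sqrt{\ell_2(w)}\}$, with $s(0)=0$. We claim that

$$A(\sigma,y-w)>\tilde B(s(w))\qquad(0\le w<y). \tag{10}$$

If $s(w)=0$, the left side is at least $\alpha\sigma\sqrt{\ell_1(y)}$, which exceeds $R^*(0)$ because $\sigma>s_*$. If $s(w)>0$, then $Z(s(w),w)=\sigma$, so

$$A(\sigma,y-w)=R(s(w),y-w,w)\ge R^*(s(w))\ge\tilde B(s(w)).$$

Equality in the first inequality makes $y-w$ the optimal share for $s(w)$. Then $\nu(s(w))=\sigma$, so $s(w)=s_0$ and the second inequality is strict. This proves (10).

Next, there is $y'\in(y,1)$ such that

$$A(\sigma,y'-w)>\tilde B(s(w))\qquad(0\le w<y'). \tag{11}$$

To see this, choose $\epsilon\in(0,y)$ with $A(\sigma,2\epsilon)>R^*(\sigma)$. As $s(w)\le\sigma$, this gives (11) for $w\ge y-\epsilon$ whenever $y'\le y+\epsilon$. On the compact interval $[0,y-\epsilon]$, (10) and uniform continuity give (11) for $y'$ close enough to $y$.

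Let $U$ be uniform on $(0,1)$. Put $W=y'-U$ if $U<y'$, and $W=U$ otherwise, so that $W$ is also uniform. Define

$$\hat\sigma=s(U),\qquad E=A(\sigma,W).$$

The event $E>A(\sigma,x)$ implies $W<x$, and the event $\sigma>Z(\hat\sigma,w)$ implies $U<w$. Hence (3) holds. By (11), $E>B(\hat\sigma)$ whenever $U<y'$, and this has probability $y'>y$. ■

### A.3 Remaining Proofs

*Proof (Sharpness, Theorem 5).* Fix $0<\theta<\min(y/m,1/k)$. Let $T_1,\dots,T_k$ be the indicators of disjoint events of probability $\theta$, with $\mathcal T_i=\{0,1\}$. Put $q_i(u)=1$ for $u<\theta$ and $q_i(u)=0$ otherwise, so that (1) holds. Define

$$C_i=\{x\in\Delta:x_i>\theta\},\qquad F(t)=\bigcup_{i:\,t_i=1}C_i.$$

This family is sound and monotone, and $\mathbb P(F(T)\ne\emptyset)=k\theta$.

The sets $C_i$ are convex and open in $\Delta$. By the nerve theorem [4], a nonempty $F(t)$ is homotopy equivalent to the complex whose faces are the intersecting subfamilies of $\{C_i:t_i=1\}$. Any $m$ of the $C_i$ intersect, because $m\theta<y$. The complex therefore has the same $(m-1)$-skeleton as a full simplex, so it is $(m-2)$-connected. Letting $\theta$ increase to its limit proves the first claim.

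For the second claim, use this example with $m=1$, but let $F(t)=C_i$ for the first $i$ with $t_i=1$, and $F(0)=\emptyset$. These sets are convex and sound, and the probability is still $k\theta$. Conversely, soundness alone makes $F(T)$ empty when $T_i\le Q_i(y)$ for all $i$, which gives the upper bound $ky$. ■

*Proof (Engineered Bound, Proposition 10).* We use the following known inequality [14, Theorem 2.1 and equation (6)]. For independent nonnegative $Y_i$ with mean one,

$$\mathbb P\Big(\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda Y_i)\ge1/y\Big)\le y.$$

The proposition is trivial for a degenerate law. Otherwise translate so that $\mu=0$ and $X_i\in[a,b]$, with $a<0<b$ and $b-a=D$. Taking $Y_i=1+X_i/|a|$ shows that, with probability at least $1-y$,

$$\Pi:=\max_{0\le\lambda\le1/|a|}\prod_i(1+\lambda X_i)<1/y.$$

Work on this event and suppose that $\hat\mu>0$. The maximiser $\lambda$ is positive, and so is each factor $1+\lambda X_i$. The number $\kappa=\frac1n\sum_iX_i/(1+\lambda X_i)$ is nonnegative, and is zero unless $\lambda=1/|a|$.

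Let $\mathbb Q$ put mass $1/(n(1+\lambda X_i))$ at each $X_i$, and mass $\lambda\kappa$ at $a$. Its total mass is $1$ and its mean is $\kappa(1-\lambda|a|)=0$. Its variance $v$ thus lies in $(0,-ab]$. If $\sum_i\psi(X_i)\ge0$ and $\theta>0$, the arithmetic–geometric mean inequality gives

$$\big(\mathbb E_{\mathbb Q}e^{\theta\psi}\big)^n\ge\prod_i\frac{e^{\theta\psi(X_i)}}{1+\lambda X_i}\ge\frac1\Pi>y. \tag{12}$$

So, with parameters $(a,b,v)$, every Chernoff bound for an event that has occurred is at least $1/\Pi$. This proves the first assertion.

Now let $\delta=v-\hat\sigma^2>0$. For each admissible pair $(r,z)$,

$$\hat\mu^2+\Big(v-\frac1n\sum_iX_i^2\Big)=v-\frac{n-1}n\hat\sigma^2=r^2+z.$$

One of the three events defining $H_3$ has therefore occurred, and $H_3\ge1/\Pi>y$.

Finally, put $Y=(X-\hat\mu)^2$, $\psi=\hat\sigma^2-Y$ and $\theta=\delta/(vD^2)\le D^{-2}$, treating $\hat\mu$ and $\hat\sigma^2$ as constants. Then $\sum_i\psi(X_i)=\hat\sigma^2\ge0$. Under $\mathbb Q$ we have $0\le Y\le D^2$ and $\mathbb E_{\mathbb Q}Y\ge v$. From $e^{-\theta Y}\le1-\theta Y(1-\theta D^2/2)$ we obtain

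$$\log\mathbb E_{\mathbb Q}e^{\theta\psi}\le-\theta\delta+\frac{\theta^2vD^2}2=-\frac{\delta^2}{2vD^2}.$$

By (12), $\exp(-(n-1)\delta^2/(2vD^2))>y$ as well. ■
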